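# Synaptic facilitation and the limits of weak coincidence detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Using an integrate-and-fire neuron with reset and refractoriness, we study how well $M$ identical Poisson spike trains can be detected among $N$ afferents. We take $(\log N)^3\le M\le N^{1/2-\varepsilon}$, so that $K=N/M^2$ is large, and assume excitatory synapses, a fixed input rate and a short detection window. Performance is measured by the *yield*, the number of hits minus false spikes per coincidence, at the best threshold. We prove that: 1) for Tsodyks–Markram synapses with bounded time constants, the best yield is $\exp(-K^{1+o(1)})$ with depression alone and $\exp[-\Theta(K^{1/3}\log^{4/3}K)]$ with facilitation; 2) no causal release rule shared by the afferents yields more than $O(\log K/K)$, and the optimum over quantal rules (at most $N$ quanta per spike) is $\Theta(1/(K\log K))$; and 3) with quantal rules, $\Theta(K\log K)$ neurons are necessary and sufficient to report the coincidences with vanishing error. The first result and all the impossibility bounds persist under bounded jitter shorter than the detection window.

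## 1 Introduction

The response of a cortical synapse depends on the spikes it has recently received. Depletion of transmitter depresses it, and residual calcium facilitates it (Tsodyks and Markram, 1997; Tsodyks et al., 1998). A basic question is what these mechanisms allow a neuron to detect. Pantic et al. (2003) considered a neuron that must report the spikes of $M$ synchronous afferents hidden among $N$, through depressing synapses. Mejías and Torres (2006, 2008) added facilitation and found larger regions of good coincidence detection (CD) in the plane of input frequency and firing threshold.

Their analysis leaves open whether facilitation improves the *best* performance of the neuron. It neglects the background fluctuations and assigns the same stationary amplitude to every spike. This amplitude multiplies signal and noise alike, so at a given frequency the effect of facilitation in their formulas can be reproduced by changing the threshold. Fluctuations have been included in studies of static synapses (Kempter et al., 1998; Rossant et al., 2011; Masquelier, 2018) and of depressing ones (Bird and Richardson, 2014). The usual signal-to-noise estimate compares a coincidence of size $M$ with fluctuations of size $\sqrt N$.

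That estimate ignores the fact that synchronous afferents also share their history. A synapse that selects rare histories thins the background, while the $M$ synchronous synapses still respond together. The qualitative idea goes back to Lisman (1997), who emphasized coincident bursts, and to Izhikevich et al. (2003), who proposed communication through synapses tuned to particular interspike intervals. To our knowledge, neither the size of this advantage nor a limit valid for all synaptic dynamics has been established.

In this work we obtain both, using the neuron model and error function of Mejías and Torres, for $(\log N)^3\le M\le N^{1/2-\varepsilon}$ and under the conditions of section 2. With depression alone and bounded time constants, the yield is exponentially small in $K=N/M^2$ at every threshold. Standard facilitation replaces $K$ by its cube root, up to logarithms. No causal rule does better than $K^{-1+o(1)}$. For identical trains, a simple facilitating rule attains the optimal order among quantal rules, and a population of order $K\log K$ neurons with tuned synapses detects almost every coincidence. The results are stated in sections 3–5 and proved in the appendix.

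## 2 The model

A postsynaptic neuron receives $N$ stationary Poisson trains of rate $f$. Of these, $M$ are copies of one train, whose spikes we call *events*. They form the *signal*. The other $N'=N-M$ trains are independent of it and of each other, and form the *noise*.

We measure time in units of the membrane time constant $\tau_m$. A spike arriving at time $t_j$ releases an amount $R_j\ge0$, and

$$
\frac{dV}{dt}=-V+I(t),\qquad I(t)=\sum_{t_j\le t}R_j\,e^{-(t-t_j)/\tau_{in}}, \tag{1}
$$

where the sum runs over all afferents. When $V$ reaches $V_{th}>0$, the neuron emits an output spike and $V$ is clamped at zero for a time $\tau_{ref}$. The synaptic gain and the input resistance are absorbed into $V_{th}$. The neuron is switched on at a finite time with $V=0$.

In the Tsodyks–Markram model each synapse obeys

$$
\begin{aligned}
\dot x&=\frac{z}{\tau_{rec}}-\sum_jR_j\delta(t-t_j),\qquad
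\dot y=-\frac{y}{\tau_{in}}+\sum_jR_j\delta(t-t_j),\qquad z=1-x-y,\\
\dot u&=-\frac{u}{\tau_{fac}}+U_{SE}(1-u)\sum_j\delta(t-t_j),\qquad U=U_{SE}+(1-U_{SE})u .
\end{aligned}\tag{2}
$$

The release is $R_j=Q_jx$, with all variables evaluated just before the spike. We distinguish synapses by their *order* $n$.

- Order $0$ is depression alone: $Q_j=U_{SE}$.
- Order $1$ is the standard model with facilitation: $Q_j=U$.
- Order $n\ge2$ has $Q_j=U^n$, a simple way to include cooperative calcium gating (cf. Bertram et al., 1996).

The *admissible* parameters are $V_{th}>0$, $0<U_{SE}\le1$ and $0<\tau_{rec},\tau_{fac}\le T$, for a fixed $T\ge1$.

More generally, a *rule* specifies $R_j\ge0$ as any measurable, time-invariant function of the past of that afferent, with finite mean. It may also use independent, identically distributed marks attached to the spikes (stochastic release) and to the synapses (heterogeneity). All $N$ synapses of a neuron follow the same rule, so the rule does not identify the signal afferents in advance. It may depend on $N$ and $M$. We call it *quantal* if $R_j\in\{0,1,\dots,N\}$.

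An output at time $t$ is a *hit* if an event occurred in $[t-\Delta,t)$, and is *false* otherwise. We assume throughout that

$$
0<\tau_{in}<1,\qquad 0<\Delta\le\tau_{ref},\qquad f\Delta<\tfrac12 . \tag{3}
$$

These conditions hold for the values used by Mejías and Torres ($\tau_{in}=3$ ms, $\tau_m=15$ ms, $\Delta=\tau_{ref}=5$ ms) at every rate below 100 Hz. As in their appendix, we set $N_{failures}=N_{inputs}-N_{hits}$. Their error function $(N_{failures}+N_{falses})/N_{inputs}$ then corresponds to $1-G$, where

$$
G=\limsup_{t\to\infty}\frac{\mathbb E[N_{hits}-N_{falses}]}{ft} \tag{4}
$$

and the counts are taken over an observation time $t$. We call $G$ the *yield*. Our lower bounds on $G$ also hold for the lower limit.

Finally, we fix $\varepsilon>0$ and assume

$$
(\log N)^3\le M\le N^{1/2-\varepsilon},\qquad K=N/M^2. \tag{5}
$$

Thus $\log K$ and $\log N$ have the same order. All statements concern sufficiently large $N$. The positive constants $c,C$ may change from line to line and depend on the fixed parameters. They never depend on $N$, $M$, $V_{th}$, $U_{SE}$ or the choice of a general rule.

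## 3 Detection of weak correlated signals

We first compare depression and facilitation with all parameters optimized, which removes any advantage due to synaptic gain. Let $G_n$ be the supremum of $G$ over the admissible parameters at order $n$, and put

$$
\Phi_0(K)=K,\qquad \Phi_n(K)=\left(K\log^{2n+2}K\right)^{1/(2n+1)}\quad(n\ge1).
$$

**Theorem 1.** *Assume (3) and (5).*

*(a) With depression alone,*
$$e^{-CK\log^2K}\le G_0\le e^{-cK}.$$

*(b) With facilitation of any fixed order $n\ge1$,*
$$e^{-C\Phi_n(K)}\le G_n\le e^{-c\Phi_n(K)}.$$
*In particular, $\log(1/G_1)$ has order $K^{1/3}\log^{4/3}K$.*

*(c) At order $1$, all admissible parameters give $G\le Ce^{-cKU_{SE}}$. Conversely, fix $\tau_{rec}$ and $\tau_{fac}$, and let $U_{SE}\le c(K\log K)^{-2/3}$. Then some threshold gives $G\ge e^{-C\Phi_1(K)}$, with false spikes forming a vanishing fraction of the mean output.*

Part (c) shows that the optimal order requires $U_{SE}$ to be at most $K^{-2/3}$, up to logarithms. This agrees with the numerical observation of Mejías and Torres that facilitation matters at low $U_{SE}$.

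The exponents have a simple heuristic explanation. A burst of $k$ events has probability about $e^{-k\log k}$. Synapses of order $n$ turn it into a response proportional to $Mk^{n+1}$. The noise reaches this level with probability about $\exp(-ck^{2n+2}/K)$, so bursts dominate when $k^{2n+1}\gtrsim K\log k$. The same balance separates Gaussian deviations from single large jumps in sums with stretched-exponential tails (Nagaev, 1969). The proof must also exclude every other threshold, including those at which the neuron fires often and the reset cannot be neglected.

## 4 Detection with arbitrary synapses

Steeper facilitation lowers the exponent $1/(2n+1)$. The next result shows how far any synaptic mechanism can go.

**Theorem 2.** *Assume (3) and (5). Every rule and threshold satisfy*
$$G\le C\,\frac{\log K}{K}.$$
*Over quantal rules and all thresholds,*
$$\frac{c}{K\log K}\le\sup G\le\frac{C}{K\log K}.$$
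*The lower bound is attained by a facilitating rule that releases one quantum if the preceding interspike interval is shorter than a suitable value, and nothing otherwise.*

A single neuron therefore has error tending to one. Consider instead $P$ unconnected neurons that receive the same $N$ trains, each with its own rule and threshold. We pool their outputs and form as many disjoint pairs as possible, each consisting of an event and an output following it within $\Delta$. The *population error* is the long-run mean number of unpaired events and unpaired outputs per event. For $P=1$ this is the error function of section 2.

**Theorem 3.** *Assume (3) and (5).*

*(a) With quantal rules, the population error is at least $1-CP/(K\log K)$. With admissible synapses of order $0$, it is at least $1-Pe^{-cK}$.*

*(b) There is a population of $P=O(K\log K)$ neurons with quantal rules whose error is at most $C\log K/K$. In each neuron, a synapse releases one quantum exactly when the preceding interspike interval lies in a band assigned to that neuron.*

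For example, when $M$ has order $N^{1/3}$, order $N^{1/3}\log N$ neurons with quantal synapses are necessary and sufficient for vanishing error. With depression alone, even $\exp(cN^{1/3})$ neurons have error tending to one, for a small enough $c$.

## 5 Effect of jitter

Suppose now that each signal afferent receives each event after an independent delay, with a common distribution on $[0,\sigma]$. Hits are still defined from the event times.

**Theorem 4.** *For fixed $\sigma<\Delta$, Theorem 1, the upper bounds of Theorem 2, and Theorem 3(a) remain valid.*

The separation between depression and facilitation thus does not require exact synchrony. The interval-tuned construction uses narrow bands, and we prove its performance only for $\sigma=0$. The appendix includes the delays in all the other arguments.

## 6 Discussion

For weak signals, facilitation gives an advantage that no choice of gain or threshold can reproduce with depression alone. It changes the exponent of the yield from $K$ to about $K^{1/3}$, by making the shared history of the synchronous afferents visible to the neuron. Theorems 2 and 3 give the limit of this strategy and the number of neurons needed to recover the whole signal.

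The results are asymptotic, and the constants are not optimized. A factor $\log^2K$ remains in the exponent of Theorem 1(a), and in Theorem 2 for rules that are not quantal. The bounds concern hits and false spikes in a neuron with excitatory inputs. They do not cover inhibition, or an observer who infers synchrony from long-run output statistics. We also leave open whether the order $1/(K\log K)$ can be attained at fixed positive jitter.

## Appendix: Analytical derivation of the bounds

Fix $s>0$ with $3s<\Delta-\sigma$ and $f(\Delta+4s)<1/2$, and put $D=\Delta+s$. We divide time into slots of length $s$ and translate the slot under study to $(0,s]$. Let $O(J)$ be the number of outputs in an interval $J$. Before it is switched on, the neuron is regarded as clamped.

The potential without reset is

$$
F(t)=\sum_{t_j\le t}R_j\kappa(t-t_j)=F_{noise}(t)+F_{signal}(t),\qquad
\kappa(t)=\frac{\tau_{in}}{1-\tau_{in}}\left(e^{-t}-e^{-t/\tau_{in}}\right).
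$$

For $t>0$ we have $0<\kappa(t)\le\min(1,Ce^{-t})$. Always $V\le F$, and $F-V$ decays as $e^{-t}$ while the neuron is unclamped. Hence

$$
\max_{[0,D]}F\ge V_{th}+d\ \text{ and }\ F(-L)<de^{L}\quad\Longrightarrow\quad O(-L-\tau_{ref},D]\ge1. \tag{6}
$$

This requires the neuron to be on by time $-L$, which excludes only finitely many slots. We ignore such initial slots.

Put $\beta=1/(2T)$ and $\gamma=\beta/(n+1)$, taking $n=0$ and $T=1$ for a general rule. The *burst size* of a train is
$$Z=1+\sum_{t_j\le D}e^{-\gamma(D-t_j)}.$$
For a Poisson train and $\lambda\ge0$, Campbell's formula gives $\mathbb Ee^{\lambda(Z-1)}\le\exp(fe^\lambda/\gamma)$. Taking $\lambda=\log z$,

$$
\mathbb P(Z>z)\le e^{-z\log z+Cz}\qquad(z\ge1). \tag{7}
$$

For the synapse (2), let $a$ be the resting value of $Q_j$: $a=U_{SE}$ at order $0$, and $a=U_{SE}^n$ otherwise. Since $U(t)\le U_{SE}\big(1+\sum_{t_i<t}e^{-\gamma(t-t_i)}\big)$, for $t_j\le D$ we have

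$$
a\le Q_j\le a\left(e^{\gamma(D-t_j)}Z\right)^n,\qquad
\sum_{t_j\le D}Q_je^{-\beta(D-t_j)}\le aZ^{n+1}. \tag{8}
$$

Delays increase $Z$ by at most a factor $e^{\gamma\sigma}$. For signal synapses we can therefore use (8), up to a constant, with the burst size of the event train. Also,

$$
1-x(t)=\sum_{t_j\le t}R_j\rho(t-t_j),\qquad 0\le\rho(t)\le\min(1,2e^{-\beta t}), \tag{9}
$$

where $\rho$ is the tail function of a sum of independent exponential times with means $\tau_{in}$ and $\tau_{rec}$. After a silence of length $t$, the same linear equations give $1-x\le2e^{-\beta t}$.

### Noise contribution

The upper bounds rest on showing that a slight change in the noise can imitate the signal. The argument combines the sprinkling idea from random graphs (Ajtai et al., 1982) with a small change of a product measure, as used for fluctuation bounds by Chatterjee (2019).

Let $J=(-2s,D]$ and $q=e^{-f|J|}$. Let $W$ be the total release of one synapse in $(-2s,-s]$, and fix $w>0$ with $p=\mathbb P(W\ge w)>0$. To *wake* a noise afferent that is silent in $J$ is to give it marked spikes in $J$ for which $W\ge w$. Under any rule, this can only increase the current up to time $D$.

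**Lemma 1.** *Let $A,E$ be determined by the noise up to time $D$. Suppose that waking at least $m>0$ afferents always takes a configuration in $A$ into $E$. Put $v=16m^2/(q^2N'p)$. If $v\le\ell\le qN'p/8$, then*
$$
(1-e^{-m/4})\,\mathbb P(A)\le e^{9\sqrt{\ell v}}\,\mathbb P(E)+2e^{-\ell}.
$$

*Proof.* For each noise afferent, draw an independent marked Poisson train in $J$. Call the afferent eligible if it is silent in $J$ and the new train would give $W\ge w$. Replace the train of each eligible afferent, independently, with probability
$$\alpha=\frac{4m}{qN'p}=\sqrt{\frac{v}{N'p}}<1.$$
Let $\mathbb P^*$ be the resulting law. By Chernoff's bound, at least $qN'p/2$ afferents are eligible, except with probability $e^{-\ell}$. Given any such configuration, at least $m$ are woken with probability at least $1-e^{-m/4}$. Thus
$$\mathbb P^*(E)\ge(1-e^{-m/4})\mathbb P(A)-e^{-\ell}.$$

For afferent $i$, let $p_i$ be the probability of $W_i\ge w$ given its synaptic mark and its history up to $-2s$. The density of $\mathbb P^*$ is $\mathcal L=\prod_i(1+\alpha h_i)$, where
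$$h_i=q\,\mathbf 1\{W_i\ge w\}-p_i\,\mathbf 1\{i\text{ is silent in }J\}.$$
The $h_i$ are independent, with $|h_i|\le1$, $\mathbb Eh_i=0$ and $\mathbb Eh_i^2\le2p$. Take $\lambda=\sqrt{\ell/v}\ge1$. Then $(\lambda+1)\alpha\le2\lambda\alpha<1$, so
$$\mathbb E\mathcal L^{\lambda+1}\le\prod_i\mathbb Ee^{(\lambda+1)\alpha h_i}\le e^{8N'p\lambda^2\alpha^2}=e^{8\ell}.$$
Markov's inequality gives $\mathbb P^*(\mathcal L>e^{9\sqrt{\ell v}})\le e^{-\ell}$. Hence $\mathbb P^*(E)\le e^{9\sqrt{\ell v}}\mathbb P(E)+e^{-\ell}$. ∎

From now on $A=\{O(0,D]\ge1\}$. For $0\le r\le\infty$, put
$$\Lambda_r=\sum_{\text{signal spikes in }(-r,D]}R_j\,e^{t_j-D}.$$
For finite $r$, let $E_r$ mean that the neuron, with all signal releases after $-r$ deleted, fires in $(-r-2s,D]$.

**Lemma 2.** *We have $\mathbb P(E_r)\le\mathbb E\,O(-r-2s,D]$. Moreover, there is a constant $C_0$, independent of $r$, such that for a given realization of the signal, $A$ and $E_r$ satisfy the waking hypothesis of Lemma 1 whenever $mw\ge C_0\Lambda_r$.*

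*Proof.* If the original neuron does not fire in this interval, lowering its current there cannot make it fire. This proves the first claim.

Now also wake at least $m$ afferents. Let $I_+\ge0$ be the added current and $I_-$ the deleted one. On $[-s,D]$ we have $I_+\ge cmw$, while both $I_-$ and its contribution to $F$ are at most $C\Lambda_r$. For large $C_0$, it follows that
$$
\int_{t_1}^te^{-(t-t')}(I_+-I_-)(t')\,dt'\ge0\qquad\text{for all } t\in(0,D],\ t_1\le t .
$$
Indeed, the integrand is nonnegative if $t_1\ge-s$. Otherwise the integral is at least $(1-e^{-s})(cmw-C\Lambda_r)-C\Lambda_r$.

The two neurons agree up to time $-r-2s$. Let $t_1$ be the first time from then on at which they are unclamped. If the modified neuron does not fire in $(-r-2s,D]$, it integrates freely from $t_1$. Resets only lower the original potential, so the modified potential is at least as large throughout $(0,D]$. This is incompatible with $A$. ∎

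Fix $\eta>0$ with $e^{2\eta}f(\Delta+4s)+\eta\le1/2$, and $m_0$ with $1-e^{-m_0/4}\ge e^{-\eta}$. The two lemmas give

$$
\mathbb P(A\mid\text{signal})\le e^{\eta+9\sqrt{\ell v}}\;\mathbb P(E_r\mid\text{signal})+Ce^{-\ell}, \tag{10}
$$

provided $m\ge m_0$, $mw\ge C_0\Lambda_r$ and $v\le\ell\le qN'p/8$. Here $m$ may depend on the signal. The variable $\mathbb P(E_r\mid\text{signal})$ depends only on signal releases up to $-r$, so it is *independent of the events after $-r$*.

Let $Y$ be the number of events in $(0,s]$, truncated at $2$, so that $\mathbb EY\le fs$.

**Lemma 3.** *Suppose that for all but finitely many slots*
$$
\mathbb E[Y\mathbf 1_A]\le e^{2\eta}fs\,\mathbb E\,O(-2s,D]+\sum_i\lambda_i\,\mathbb E\,O(-r_i,D]+\xi ,
$$
*where $\lambda_i,r_i\ge0$ and the weight $\sum_i\lambda_i\,(1+(r_i+D)/s)$ is at most $\eta$. Then $G\le2\xi/(fs)$.*

*Proof.* Assign each hit to the last preceding event. Refractoriness allows at most one hit per event and at most two outputs in $(0,D]$. Thus at most $Y\mathbf 1_A$ hits are assigned to the slot. An output lies in at most $1+|J'|/s$ slot translates of an interval $J'$. Summing over the slots in an observation time $t$ gives
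$$\mathbb EN_{hits}\le\tfrac12\,\mathbb E[N_{hits}+N_{falses}]+\xi t/s+O(1),$$
where the last term is independent of $t$. ∎

### Upper bounds for arbitrary synapses

We now prove the upper bounds of Theorem 2. Each signal train is Poisson, with or without delays. The release of any signal synapse in any slot therefore has the law of $W$.

Take $\ell=2\log K$ and $p_*=C_1\ell/N'$, with $C_1$ large. Let
$$w_*=\sup\{w\ge0:\mathbb P(W\ge w)\ge p_*\},$$
so that $\mathbb P(W>w_*)\le p_*\le\mathbb P(W\ge w_*)$.

If $w_*=0$, then $\Lambda_0=0$ except with probability $CMp_*$, and when $\Lambda_0=0$, $A$ implies $E_0$. Since $E_0$ is independent of $Y$, Lemma 3 and (5) give $G\le CMp_*\le C/(K\log K)$.

Otherwise put $S=\sup_{0<w\le w_*}w\sqrt{\mathbb P(W\ge w)}$, and choose $w\le w_*$ with $w\sqrt p\ge S/2$. Note that $p\ge p_*$. The variable $\bar W=W\mathbf 1\{W\le w_*\}$ satisfies $\mathbb P(\bar W\ge y)\le S^2/y^2$. Integrating this tail gives $\mathbb E[\bar W\mathbf 1_B]\le2S\sqrt{\mathbb P(B)}$ for every measurable $B$.

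Let $\Sigma$ be a sum of arbitrarily dependent copies of $\bar W$, with nonnegative coefficients totalling at most $CM$. Applying the last inequality to $B=\{\Sigma>y\}$ yields

$$
\mathbb P(\Sigma>y)\le CM^2S^2/y^2. \tag{11}
$$

Choose $m=(q\eta/36)\sqrt{N'p/\ell}$, so that $9\sqrt{\ell v}=\eta$. For large $C_1$ we have $m\ge m_0$ and $v\le\ell\le qN'p/8$. Let $B=\{C_0\Lambda_0>mw\}$. A union bound for the truncation, followed by (11), gives
$$\mathbb P(B)\le CMp_*+CM^2\ell/N\le C\ell/K .$$
By (10) with $r=0$, and the independence stated there,

$$
\mathbb E[Y\mathbf 1_{A\setminus B}]\le e^{2\eta}fs\,\mathbb E\,O(-2s,D]+CK^{-2}. \tag{12}
$$

Adding $2\mathbb P(B)$ and using Lemma 3 proves $G\le C\log K/K$.

For a quantal rule we may take $w\ge1$, and we treat $B$ by a second, stronger waking. Let $m'=(q/144)\sqrt{N'p\ell}\ge c\ell$. The corresponding value of $v$ is $v'=\ell/1296$, and $e^{9\sqrt{\ell v'}}=K^{1/2}$.

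Put $B'=\{C_0\Lambda_\infty>m'w\}$. Releases before $-5\log N$ contribute at most $CN^{-3}$ to $\mathbb E\Lambda_\infty$. The remaining $O(\log N)$ slots enter $\Lambda_\infty$ with geometrically decreasing coefficients. Thus (11) and (5) give
$$
\mathbb P(B')\le CN^{-3}+CMp_*\log N+\frac{CM^2}{N\ell}\le\frac{C}{K\log K}.
$$

On $[0,D]$ we have $F_{signal}\le C\Lambda_\infty$, while waking $m'$ afferents raises $F_{noise}$ by at least $cm'w$. Enlarging $C_0$ if necessary, outside $B'$ this waking takes $A$ into
$$E_\infty=\Big\{\max_{[0,D]}F_{noise}\ge V_{th}+1\Big\},$$
which is independent of the whole signal. Lemma 1 therefore gives
$$
\mathbb E[Y\mathbf 1_{A\cap B}]\le2\mathbb P(B')+CK^{1/2}\,\mathbb P(B)\,\mathbb P(E_\infty)+CK^{-2}.
$$
Since $\mathbb EF\le CN^2$, Markov's inequality and (6) give
$$\mathbb P(E_\infty)\le\mathbb E\,O(-5\log N-\tau_{ref},D]+CN^{-3}.$$
The resulting term has weight $O(K^{-1/2}\log^2N)\le\eta$ in Lemma 3. Together with (12), this proves $G\le C/(K\log K)$. ∎

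### Upper bounds for depression and facilitation

For (2), a spike following a silence of length $\beta^{-1}\log4$ releases at least $a/2$. We may thus take $w=a/2$, with $p\ge c$ uniformly over the admissible parameters. Let $Z$ be the burst size of the event train. We claim that, for $\Gamma\ge1$,

$$
\Lambda_\infty\le\Gamma MaZ^{n+1}\ \text{ almost surely}\quad\Longrightarrow\quad G\le Ce^{-c\Phi_n(K')},\qquad K'=K/\Gamma^2 . \tag{13}
$$

We use this only with $n=0$ or with $\Gamma$ constant. Since $G\le1$, we may assume that $K'$ is large.

Put $\ell=\delta\Phi_n(K')$, with a small constant $\delta$ chosen below. Let $z_*=2\ell/\log\ell$ and $\psi(z)=z\log(ez)$. By (7),
$$\mathbb P(Z>z_*)\le e^{-\ell},\qquad \mathbb Ee^{\psi(Z)/2}\le C.$$

Take $m=m_0+2C_0\Gamma MZ^{n+1}$. Then $mw\ge C_0\Lambda_r$ for every $r$, and $v\le CZ^{2n+2}/K'$. On $\{Z\le z_*\}$,

$$
9\sqrt{\ell v}\le\delta'\psi(Z),\qquad\delta'=C\sqrt\delta . \tag{14}
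$$

For $n=0$ this is immediate. For $n\ge1$, the function $z^n/\log(ez)$ increases on $[1,\infty)$, so $Z^{n+1}\le C\psi(Z)\,\ell^n/\log^{n+1}\ell$. Then (14) follows from $\ell^{2n+1}\le C\delta K'\log^{2n+2}\ell$. Since $\psi(z_*)\le2\ell$ and $\ell\le C\delta N$, the conditions $v\le\ell\le qN'p/8$ hold for small $\delta$.

A large $Z$ could be correlated with the state of the neuron. To remove this correlation, we delete the signal from before the burst began. For a constant $h\ge1$ and integers $r\ge1$, let $\mathcal D_r$ mean that $(-r,D]$ contains more than $h+2fr$ events. Chernoff's bound gives $\mathbb P(\mathcal D_r)\le Ce^{-h-fr/4}$. Let $r_*$ be the largest $r$ for which $\mathcal D_r$ holds, or $0$ if there is none.

If $r_*=0$, then $Z\le Ch$. If $r_*=r\ge1$, then $Z\le Z_r+Ch$, where $Z_r\le Z$ is the burst size of the events after $-r$. We require
$$\delta'\le1/16,\qquad \delta'\psi(Ch)\le\eta,$$
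and apply (10) with $r=r_*$ on $\{Z\le z_*\}$. Apart from errors totalling $Ce^{-\ell}$, the case $r_*=0$ contributes at most $e^{2\eta}fs\,\mathbb P(E_0)$ to $\mathbb E[Y\mathbf 1_A]$. By independence, the case $r_*=r\ge1$ contributes at most
$$
C\,\mathbb E\!\left[\mathbf 1_{\mathcal D_r}e^{\delta'\psi(Z_r+Ch)}\right]\mathbb P(E_r)\le Ce^{-h/2-fr/8}\;\mathbb E\,O(-r-2s,D].
$$
Here we used $\psi(z+z')\le4\psi(z)+4\psi(z')$ for $z,z'\ge1$, and the Cauchy–Schwarz inequality. The final constant is independent of $h$.

Choose $h$ so large that these terms have total weight at most $\eta$, and then choose $\delta$. Lemma 3 proves (13).

By (8), the hypothesis of (13) holds with $\Gamma$ constant. This gives the upper bounds in Theorem 1(a) and (b).

For (c), the equation for $y$ and $0\le y\le1$ show that a synapse releases at most $1+1/\tau_{in}$ in any unit interval. At order $1$, therefore,
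$$\Lambda_\infty\le CM\min(aZ^2,1)\le CM\sqrt a\,Z.$$
The proof of (13) works for any fixed $\gamma>0$. Applying it with $n=0$ and $\Gamma=C/\sqrt a$ gives $G\le Ce^{-cKU_{SE}}$.

Finally, the number of pairs in a population is at most its total number of hits. The population error is thus at least one minus the sum of the individual yields, which proves Theorem 3(a). ∎

### Signal contribution

We next prove the lower bounds of Theorem 1, for any $n\ge0$ and fixed $\tau_{rec},\tau_{fac}$. Set
$$
k=\left\lceil C_2(K\log K)^{1/(2n+1)}\right\rceil,\qquad g=bMak^{n+1},\qquad \mu=\mathbb EF_{noise},\qquad V_{th}=\mu+g,
$$
and assume $ak^{n+1}\le c_*$. At order $1$ this is the condition on $U_{SE}$ in Theorem 1(c). The constants will be chosen in the order $b,L,c_*,C_2$. By (5), $N^c\le k$ and $k^{n+1}\le N$.

*Local estimates.* Let $L\ge\Delta$ be a constant, and consider an event train with $Z\le5k$. Each signal synapse receives at most $C_Lk$ spikes in $(-L,D]$. By (8) and (9), on this interval

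$$
Q_j\le C_Lak^n,\qquad\sum_jQ_j\le C_Lc_*,\qquad x\ge1-C_Lc_*\ge\tfrac12 \tag{15}
$$

for small $c_*$. For $n\ge1$ we have $U_{SE}k\to0$, so $u\le1/2$ there. If a spike is preceded, within a time $d$, by $i$ other spikes of this interval, then

$$
Q_j\ge a\left(\tfrac12\,i\,e^{-d/\tau_{fac}}\right)^n. \tag{16}
$$

For $n=0$, (16) is read as $Q_j\ge a$.

*A burst exceeds the threshold.* Let $J_1=(s-\Delta,2s-\Delta]$. The spikes of events in $J_1$ all arrive before $-s$. Suppose that $J_1$ contains exactly $k$ events and that the other events contribute at most $k$ to $Z$. By (15) and (16) with $L=d=\Delta$, we have $F_{signal}(0)\ge2g$ for a small constant $b$.

By (7) and (8), $\operatorname{Var}F_{noise}\le CNa^2=o(g^2)$. Hence $F_{noise}(0)\ge\mu-g/2$ with probability at least $1/2$, independently of the signal. Therefore

$$
\Pi:=\mathbb P\Big(\max_{[0,s]}F\ge V_{th}+a\Big)\ge c\,\frac{(fs)^k}{k!}\ge e^{-2k\log k}. \tag{17}
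$$

*The noise stays below the threshold.* Let $\mathcal G$ mean that the event train and all noise trains have $Z\le4k$, and that $F_{noise}\le\mu+g/2$ on $[0,s]$. We show that

$$
\mathbb P(\mathcal G^c)\le e^{-3k\log k}. \tag{18}
$$

Let $aX$ be the contribution of one noise synapse to $F(t)$, for a fixed $t\in[0,s]$. Then $X\le CZ^{n+1}$, where $Z$ is the burst size of that train. Take $\lambda=16\log k/(bMk^n)$. On $\{Z\le4k\}$ we have $\lambda X\le CZ\log k/M\le Z$. Thus
$$
\mathbb Ee^{\lambda X\mathbf 1\{Z\le4k\}}\le1+\lambda\mathbb EX+\lambda^2\,\mathbb E[X^2e^Z]\le e^{\lambda\mathbb EX+C\lambda^2}.
$$
The probability that all noise trains have $Z\le4k$ and $F_{noise}(t)>\mu+g/4$ is consequently at most
$$\exp\left(-4k\log k+CK\,k^{-2n}\log^2k\right)\le e^{-(7/2)k\log k},$$
provided $C_2$ is large. When these burst sizes are at most $4k$, we also have $|F'_{noise}|\le CNg$ on $[0,s]$. A union bound over a grid of $O(N)$ times, together with (7), proves (18).

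*False spikes are rare.* Suppose that $\mathcal G$ holds and a false spike occurs at $t\in(0,s]$. Then $F(t)\ge V_{th}$, so $F_{signal}(t)\ge g/2$. There are no events in $(s-\Delta,t)$, and in particular $J_1$ is empty.

By (8), events before $-L$ contribute at most $Ce^{-L/2}Mak^{n+1}\le g/4$ to $F(t)$, for a large constant $L$. By (15), the interval $J_0=(-L,s-\Delta]$ must then contain at least $c_Lk$ events. We will remove one of them and insert a bounded number of events in $J_1$.

First we estimate the effect on one signal synapse of inserting an event in $J_0\cup J_1$, when both trains have $Z\le5k$. Regard the new spike as previously having $Q_j=0$, and let all sums run over spikes in $(-L,D]$.

For $n\ge1$, the insertion raises $u$ by between $U_{SE}/2$ and $U_{SE}$. This difference decays with time constant $\tau_{fac}$ and is multiplied by $1-U_{SE}$ at each later spike. Since $U_{SE}k\to0$, the change in $U$ at every later spike lies between $c_LU_{SE}$ and $U_{SE}$. For $n=0$ the old $Q_j$ do not change. In both cases
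$$\delta Q_j\ge0,\qquad\sum_j\delta Q_j\le C_Lak^n.$$
Writing $x'_j$ for the resources after insertion, (9) gives
$$\delta R_j=x'_j\,\delta Q_j+Q_j\,\delta x_j,\qquad|\delta x_j|\le\sum_i|\delta R_i|.$$
By (15), for small $c_*$,

$$
\sum_j|\delta R_j|\le C_Lak^n,\qquad\sum_jQ_j|\delta x_j|\le C_Lc_*ak^n. \tag{19}
$$

Now suppose that the insertion is in $J_1$ and that $J_0$ contains at least $c_Lk$ events. The spikes of all these events arrive in $(-L,-s)$, and their $\delta Q_j$ sum to at least $c_Lak^n$. If $n=0$, or if at least half of the old spikes precede the new one, this follows from (16) applied to the new spike. Otherwise, the $i$th old spike following the new one has $\delta Q_j\ge U^{n-1}\delta U\ge c_Lai^{n-1}$, and we sum over $i$. All these spikes have $x'_j\ge1/2$ and $\kappa(t-t_j)\ge c_L$.

For small $c_*$, (19) thus shows that each insertion in $J_1$ raises $F(t)$ by at least $c_LMak^n$. It also shows that one removal from $J_0$ lowers $F(t)$ by at most $C_LMak^n$. There is therefore a constant integer $j_0$ such that any one removal, followed by any $j_0$ insertions, gives $F(t)\ge V_{th}+a$.

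Remove a uniformly chosen event, and insert the new ones independently and uniformly, with fresh delays. This sends the input law conditioned on counts $(i,0)$ in $(J_0,J_1)$ to the law conditioned on counts $(i-1,j_0)$. For $i\ge c_Lk$, the probabilities of these counts satisfy
$$\frac{\mathbb P(i-1,j_0)}{\mathbb P(i,0)}=\frac{i}{f|J_0|}\,\frac{(fs)^{j_0}}{j_0!}\ge ck .$$
Summing over $i$ gives $\Pi\ge ck\,\mathbb P(\mathcal G\cap\{\text{false spike in }(0,s]\})$. A slot contains at most one output, so by (17) and (18) the mean rate of false spikes is at most $C\Pi/k$.

*The total output is much larger.* By stationarity, (8) and (18), we have $F(-3\log N)\le CNak^{n+1}<aN^3$, except with probability $e^{-3k\log k}$. Hence (6) and (17) give
$$\mathbb E\,O(-3\log N-\tau_{ref},D]\ge\Pi/2.$$
The mean output rate is thus at least $c\Pi/\log N$. Since $k\ge N^c$, false spikes form a vanishing fraction of it, and
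$$G\ge c\Pi/\log N\ge e^{-3k\log k}.$$
Finally, $k\log k\le CK\log^2K$ for $n=0$, and $k\log k\le C\Phi_n(K)$ for $n\ge1$. This completes the proofs of Theorems 1 and 4. ∎

### Interval-tuned synapses

It remains to prove Theorem 3(b) and the lower bound of Theorem 2. Here $\sigma=0$.

Let $P=\lceil C_3K\log K\rceil$ and $p=1/P$. Divide $(0,\infty)$ into $P$ consecutive bands, each of probability $p$ under the exponential law of rate $f$, and assign one to each neuron. Every event then causes a *volley* of $M$ quanta at exactly one neuron, and each neuron receives volleys at rate $fp$.

Fix one neuron and set
$$g=M\kappa(\Delta)/2,\qquad \mu=\mathbb EF_{noise}=N'fp\,\tau_{in},\qquad V_{th}=\mu+g.$$
By (5), $\mu/M\to\infty$.

Let $X$ be the contribution of one noise synapse to $F(t)$. Then $X\le C\sum_{i\ge0}e^{-i}\nu_i$, where $\nu_i$ counts its releases in $(t-i-1,t-i]$. Let $n_0$ count its spikes in $(t-1,t]$. Jensen's inequality and stationarity give
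$$\mathbb E[X^2e^X]\le C\,\mathbb E[\nu_0e^{Cn_0}]\le Cp .$$
The last step uses the Mecke formula. A spike has its preceding interval in the band with probability $p$. Given that interval, $n_0$ is stochastically at most $2$ plus a Poisson variable of mean $f$.

It follows that $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{Cp\lambda^2}$ for $|\lambda|\le1$. Taking $\lambda=\pm160\log N/g$ and $C_3$ large,

$$
\mathbb P\big(|F_{noise}(t)-\mu|>g/8\big)\le2\exp\left(-20\log N+CKp\log^2N\right)\le2N^{-19}. \tag{20}
$$

Put $L=3\log N$. Let $\mathcal H$ mean that on $[-4L,D]$:

- $I$ and $F$ are at most $N^2$;
- $|F_{noise}-\mu|\le g/4$;
- there is at most one volley.

On each slot, one afferent contributes at most $CZ$ to $I$ and $F$, with $Z$ its burst size for that slot. By (7), and by (20) on a grid of $N^3$ times, the first two conditions therefore fail with probability at most $N^{-10}$.

After a volley, the $i$th subsequent event can be a volley within time $5L$ only if the first $i-1$ intervals sum to at most $5L$ and the $i$th lies in the band. The expected number of such volleys is at most $p(1+5fL)$. Hence the expected number of pairs of volleys in $[-4L,D]$ is at most $CL^2p^2$, and $\mathbb P(\mathcal H^c)\le CL^2p^2$.

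Assume $\mathcal H$. Volleys before $-4L$ contribute at most $CN^2e^{-L}\le1$ to $F$ on $[-3L,D]$. If there is no volley in $[-L,s]$, then $F<V_{th}$ on $(0,s]$ and the slot contains no output.

Suppose instead that the volley occurs at $t_0\in[-L,s]$. Then $F<V_{th}$ on $[-3L,t_0]$, so the neuron is silent there. Consequently $F-V\le1$ from time $-L$ until the next output. Since
$$F(t_0+\Delta)\ge\mu-g/4+2g>V_{th}+1,$$
that output occurs at some $t_1\in(t_0,t_0+\Delta]$.

A further output at $t\le D$ would require $M\kappa(t-t_0)\ge g/2$, and hence $t-t_0\le C$. But then the reset gives
$$V(t)\le F(t)-e^{-(t-t_1)}F(t_1)\le V_{th}+M-e^{-C}\mu<V_{th},$$
which is a contradiction.

Pair each output with the last volley preceding it within $\Delta$, if there is one. These pairs are disjoint because $\Delta\le\tau_{ref}$. On $\mathcal H$, every volley and every output in the slot is paired. Outside $\mathcal H$, the slot has at most one output, and its number of volleys is at most one plus its number of pairs of volleys. The expected number of unpaired volleys and outputs per slot is therefore at most $CL^2p^2$.

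Each neuron thus has $G\ge p-CL^2p^2\ge p/2$. The neuron assigned the first band proves the lower bound of Theorem 2. Summing over all $P$ neurons bounds the population error by $CL^2p\le C\log K/K$, which proves Theorem 3(b). ∎
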